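# Robust Learning from Many Small Untrusted Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often comes from many contributors, each of whom supplies few examples and some of whom are unreliable. We study this problem in the model of Konstantinov & Lampert (2019), with $N$ untrusted sources of $m$ examples each, $n$ trusted examples and a class of dimension $d$. Their bound is in general of order $\sqrt{d/m}$, however large $N$ is, and later robust methods reach $m^{-1/2}$. We show that one can go polynomially below $m^{-1/2}$, with a trusted sample whose size depends only logarithmically on $N$ and $d$. If an unknown constant fraction of the sources has discrepancy at most $\eta$ from the target, our algorithm has excess risk

$$\min\Big\{1,\ \sqrt{\tfrac dn},\ \ \eta+m^{-3/4}+\sqrt{\tfrac d{Nm}}+\big(\tfrac d{Nm^2}\big)^{1/4}+n^{-1/2}+(nm^2)^{-1/6}\Big\},$$

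up to logarithmic factors. For every fixed fraction up to one half, we prove that this rate is minimax optimal in all parameters, again up to logarithms.

## 1. Introduction

In crowdsourcing and federated learning it is usually easier to recruit more contributors than to obtain more data from each. The learner does not know which contributors are reliable, and its trusted data is too scarce to train a model. A useful guarantee must therefore improve as sources are added, without requiring a trusted sample as large as the dimension of the model.

Konstantinov & Lampert (2019) bound the target risk of a predictor trained on a weighted combination of the sources. Their bound averages the Rademacher complexities of the individual sources, so adding sources does not reduce its complexity term. Good weights also depend on discrepancies, which in general cannot be estimated more accurately than $\sqrt{d/n}$. Other robust methods reduce the error to $m^{-1/2}$, the accuracy with which one source measures the risk of one hypothesis. This looks like a natural limit, since a smaller bias is hidden in the noise of the source.

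In this paper we ask *how accurately one can learn when the sources are many and small*. The limit turns out to be $m^{-3/4}$, up to logarithmic factors. Our algorithm tests each source on a whole distribution of hypotheses at once. It first removes the strongly correlated part of the source's noise, which makes biases far below $m^{-1/2}$ visible. The removed part has low complexity and can be supplied by the trusted data.

We also prove matching lower bounds. For a constant fraction of reliable sources, at most one half, this determines the trade-off between reference size and accuracy that Konstantinov & Lampert (2019) left for future work.

## 2. Related work

Weighted empirical risk minimization with *known* weights was analyzed by Ben-David et al. (2010). Mansour et al. (2021) choose the weights by validation. They compete with the best mixture of the sources, which can be close to the target even when no single source is. Their price is $\tilde O(\sqrt{\min\{N,d\}/n})$, so for $N\ge d$ their guarantee is no better than training on the trusted data alone. Limits of adaptation to unknown source quality in other models are studied by Hanneke & Kpotufe (2022), Hanneke & Xu (2026) and Chakraborty & Maity (2026).

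The closest guarantees come from *learning with adversarial batches*. With a constant minority of corrupted sources, Konstantinov et al. (2020) obtain an error of order $\sqrt{d/m}$. Jain & Orlitsky (2020) obtain $O(\beta\sqrt{\log(1/\beta)/m})$ for a corrupted fraction $\beta\le0.4$ and enough sources. The collaborative experts algorithm of Christiano (2016) tolerates any constant corrupted fraction, with average regret of order $\sqrt{\log|\mathcal H|/(Nm)}+m^{-1/2}$. For arbitrary batches and no trusted data, the order $\beta/\sqrt m$ is unavoidable (Qiao & Valiant, 2018). We go below it by using two features of the model of Konstantinov & Lampert (2019): there is a reference sample, and every source, however bad, samples i.i.d. from some distribution.

The second feature resembles *mean-shift contamination* (Kotekal & Gao, 2025; Diakonikolas et al., 2025). There the noise is Gaussian and the gain over the noise level is logarithmic in the sample size. Our gain is polynomial and needs no model of the noise.

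Several of our tools are borrowed. Inner-product tests of high-dimensional means are standard (Chen & Qin, 2010), and Blanchard et al. (2024) use them to select related tasks when the noise has large effective dimension. We create this property with the *pinning lemma* (Montanari, 2008; Raghavendra & Tan, 2012). Certifying a mean through second moments is a basic idea of robust statistics (Diakonikolas et al., 2016), and our last step is the estimator of Huber (1964). The lower bounds are a variant of moment matching (Cai & Low, 2011), based on Richardson extrapolation.

## 3. Robust learning from many small sources

### 3.1. Theory

**Setup.** Let $\mathcal H$ be a class of predictors and $L$ a loss with values in $[0,1]$. Other bounded losses are covered by rescaling. Let $d\ge1$ bound the pseudo-dimension of $\{(x,y)\mapsto L(h(x),y):h\in\mathcal H\}$. For binary classification this is the VC dimension of $\mathcal H$.

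The learner receives $n$ i.i.d. *reference* examples from the target $\mathcal D_T$, and $m$ i.i.d. examples from each of $N$ arbitrary distributions $\mathcal D_1,\dots,\mathcal D_N$. All samples are independent. A larger source can be cut into several sources of size $m$.

We write $\epsilon_T,\epsilon_i$ for the risks and $\hat\epsilon_T,\hat\epsilon_i$ for the empirical risks. The excess risk is $\mathcal E(h)=\epsilon_T(h)-\epsilon_T(h_T^*)$, where $h^*_T$ minimizes $\epsilon_T$ over $\mathcal H$. The letter $C$ denotes absolute constants that may change from line to line.

**Quality of a source.** The discrepancy of source $i$ is
$$\eta_i=\sup_{h\in\mathcal H}|\epsilon_i(h)-\epsilon_T(h)|,$$
and $\eta_{(k)}$ denotes the $k$-th smallest discrepancy. The learner knows none of these values.

For a fixed probability vector $\alpha$, Theorem 1 of Konstantinov & Lampert (2019) states that, with probability $1-\delta$, the minimizer of $\sum_i\alpha_i\hat\epsilon_i$ has excess risk at most
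$$\mathcal B(\alpha)=4\sum_i\alpha_i\mathcal R_i+2\sum_i\alpha_i\eta_i+6\sqrt{\frac{\log(4/\delta)}{2m}\sum_i\alpha_i^2}.\tag{1}$$
Here $\mathcal R_i$ is the empirical Rademacher complexity of the loss class on source $i$. Our bound is stated in terms of
$$\rho=m^{-3/4}+\sqrt{\frac d{Nm}}+\Big(\frac d{Nm^2}\Big)^{1/4}+n^{-1/2}+(nm^2)^{-1/6}.$$

**Theorem 1.** *Let $\delta\in(0,1)$ and $\Lambda=\log(eNmn/\delta)$. The learner of Section 3.2 returns $\hat h\in\mathcal H$ with the following properties.*

*(a) With probability at least $1-\delta$,*
$$\mathcal E(\hat h)\le C\min\left\{\sqrt{\frac{d\Lambda}n},\ \min_{1\le k\le N}\left[\frac Nk\,\eta_{(k)}+\Big(\frac Nk\Big)^4\Lambda^3\rho\right]\right\}.$$

*(b) For each fixed $\alpha$, with probability at least $1-2\delta$, $\ \mathcal E(\hat h)\le\mathcal B(\alpha)+C\sqrt{\Lambda/n}$.*

The proof is in Appendix A. Part (a) is the main result. Part (b) says that the same learner matches (1) without being told the weights, at the cost of a validation term.

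To compare (a) with (1), fix any $\alpha$ and let $\kappa_\alpha=N\sum_i\alpha_i^2$. The sources with $\eta_i\le2\sum_j\alpha_j\eta_j$ carry at least half of the weight. By Cauchy–Schwarz there are at least $N/(4\kappa_\alpha)$ of them. Hence (a) gives, for all $\alpha$ simultaneously,
$$\mathcal E(\hat h)\le C\kappa_\alpha\sum_i\alpha_i\eta_i+C\kappa_\alpha^4\Lambda^3\rho .$$
For well-spread weights, $\rho$ thus replaces the term $\sqrt{d/m}$. Within $\rho$, the dimension appears only through $d/N$.

For example, let two thirds of the sources have discrepancy zero, and take $d=m^4$, $N=m^5$ and $n=m^{5/2}$. In the worst case, (1), the bound of Mansour et al. (2021) and the reference-only bound are all vacuous. The bounds of Jain & Orlitsky (2020) and Christiano (2016) are of order $m^{-1/2}$. Theorem 1 gives $\tilde O(m^{-3/4})$.

### 3.2. The algorithm behind the bound

**Algorithm description.** Attach an independent uniform $u\in[0,1]$ to every example. For $z=(x,y,u)$ put $\ell_z(h)=\mathbf 1\{L(h(x),y)>u\}$. This binary loss has the same risks as $L$, and its loss class has VC dimension at most $d$. Algorithm 1 uses this loss throughout.

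One run of the algorithm uses $n_0$ reference examples, with empirical risk $\hat\epsilon_T$, and $K$ disjoint *pieces*. A piece consists of $7b$ examples from one source, divided into parts $0,\dots,6$ of size $b$. Within a run, $i$ and $j$ index pieces, and $\hat\epsilon_i^{(a)}$ is the empirical risk on part $a$ of piece $i$. The parameters are positive integers $b,\kappa,R$ and positive reals $c,\tau$. Put
$$s=\lceil4\log(100Nm)\rceil,\quad q=2\kappa s,\quad B=\lfloor K/q\rfloor,\quad D=d\log(eNm),$$
and let $\phi(x)=\max\{-c,\min\{x,c\}\}$.

**Algorithm 1 (one run).**

1. Let $F\subset\mathcal H$ contain one hypothesis for each loss pattern on the union of all parts 0. Let $\mu_1$ be uniform on $F$. Draw disjoint *blocks* $I_1,\dots,I_B$ of $q$ pieces each, uniformly at random.

2. For $t=1,\dots,B$, with inner products taken in $L^2(\mu_t)$:

   - *Pin.* Draw $r$ uniformly from $\{0,\dots,R-1\}$. Partition $F$ into *cells* according to the losses on the first $r$ examples of part 1 of every piece in $I_t$. For $f:F\to\mathbb R$, let $P_tf(h)$ be the $\mu_t$-average of $f$ over the cell of $h$, and let $\Delta_tf=f-P_tf$.
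   - *Compare.* For $i,j\in I_t$ put $Y_{ij}^{(a)}=\Delta_t(\hat\epsilon_i^{(a)}-\hat\epsilon_j^{(a)})$ and
     $$\hat V_{ij}=\langle Y^{(2)}_{ij},Y^{(3)}_{ij}\rangle,\qquad w_{ij}=\frac{\tau}{\tau+\max\{\hat V_{ij},0\}}.$$
   - *Update.* Set $\mu_{t+1}\propto\mu_t\exp(c^{-2}\sqrt{D/B}\;g_t)$, where
     $$g_t(h)=\frac1{q^2}\sum_{i,j\in I_t}w_{ij}\,\phi\big(Y^{(4)}_{ij}(h)\big)\,\phi\big(Y^{(5)}_{ij}(h)\big).$$
   - *Select.* Let $A_t$ be the $s$ pieces $j\in I_t$ with the smallest values of
     $$\hat U_j=\big\langle\Delta_t(\hat\epsilon_j^{(2)}-\hat\epsilon_T),\ \Delta_t(\hat\epsilon_j^{(3)}-\hat\epsilon_T)\big\rangle.$$
     For $j\in A_t$ put $X_j=\Delta_t\hat\epsilon_j^{(6)}+P_t\hat\epsilon_T$.

3. For $h\in F$, let $\tilde\epsilon(h)$ be a zero of $\Psi_h(x)=\frac1{Bs}\sum_t\sum_{j\in A_t}\phi(X_j(h)-x)$. Return a minimizer of $\tilde\epsilon$.

**Choosing the parameters.** Hold out $\lceil n/2\rceil$ reference examples. Let $J=\lceil\log_2(2/\delta)\rceil$. Form $J$ disjoint portions of the remaining data, each with $7m_0$ examples per source and $n_0$ reference examples, where $m_0=\lfloor m/(7J)\rfloor$ and $n_0=\lfloor n/(2J)\rfloor$.

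For each portion, each $\kappa\in\{1,\dots,N\}$ and each $\varepsilon\in\{1/n,2/n,\dots,1\}$, run Algorithm 1 with $\lfloor m_0/b\rfloor$ pieces per source and
$$b=\min\Big\{m_0,\Big\lceil\frac{\kappa^3}{\varepsilon^2}\Big\rceil\Big\},\quad R=\Big\lceil\frac{\kappa^6}{b^2\varepsilon^4}\Big\rceil,\quad\tau=\frac{3\varepsilon^2}{\kappa^2},\quad c=8C_0\varepsilon+6\sqrt{\frac{\log(8b)}b}.\tag{2}$$
Here $C_0$ is the absolute constant of Proposition 2 in Appendix A. Skip the run unless $m_0,n_0,B\ge1$ and $R\le b$.

To the outputs, add the empirical risk minimizer for $L$ on each single source, and the one on the reference examples that were not held out. Return the candidate with the smallest held-out loss.

**Discussion.** The estimate $X_j$ takes the average risk of a cell from the reference data and the variation within the cell from a source. After pinning, the squared bias of this variation can be tested to accuracy $1/(m\sqrt R)$, on average over $\mu_t$. The update moves $\mu_t$ towards hypotheses on which apparently compatible sources disagree. This turns the average guarantee into one for every hypothesis.

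The reference data never influences $\mu_t$, so the cell averages cost only about $\sqrt{R/n}$. Balancing this against $m^{-1/2}R^{-1/4}$ gives $(nm^2)^{-1/6}$. The constraint $R\le m$ gives $m^{-3/4}$.

### 3.3. Optimality

Let $\mathcal H_d$ consist of the $2^d$ coordinate functions on $\{\pm1\}^{2^d}$, with the $0/1$-loss. Its VC dimension is $d$. Let $\mathfrak M$ be the minimax expected excess risk for $\mathcal H_d$ over all targets and sources with $\eta_{(k)}\le\eta$. The learner may be randomized and improper, and may know $k$ and $\eta$.

**Theorem 2.** *For all $d,m,n\ge1$, $\eta\ge0$ and $1\le k\le N/2$,*
$$\mathfrak M\ge\frac{\min\{1,\ \sqrt{d/n},\ \eta+\rho\}}{C\log^5(eN)}.$$

For bounded $N/k\ge2$, this matches Theorem 1 with $\delta=1/n$, up to logarithmic factors. The next result shows that the coefficient of $\eta_{(k)}$ in Theorem 1(a) has to grow with $N/k$. In particular, the coefficient 2 of (1) cannot be kept at this level of accuracy.

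**Proposition 1.** *For each integer $\kappa\ge4$ there is a sequence of parameters with $N/k=\kappa$, $m\to\infty$ and $d,n,N$ polynomial in $m$, along which $\rho/\eta=O_\kappa(m^{-1/40})$ and $\mathfrak M\ge\sqrt\kappa\,\eta/C$.*

Both results are proved in Appendix B.

## 4. Conclusion

With many i.i.d. sources and a reference sample, one can learn polynomially more accurately than any single source can evaluate a hypothesis. We determined the minimax rate, up to logarithms, when a fixed fraction of at most one half of the sources is reliable. The optimal dependence on this fraction remains open. Our algorithm maintains weights on a cover of $\mathcal H$ and is in general exponential in $d$, so an efficient version is a second open problem.

## A. Proof of Theorem 1

We begin with a single run. Call a piece *good* if its distribution has discrepancy at most $\eta$.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that at least $K/\kappa$ pieces are good, $R\le b$, $D\le B$, $c\ge6\sqrt{\log(8b)/b}$, and*
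$$\tau\ge\frac1{n_0}+\frac\kappa{b\sqrt R}+c^2\sqrt{\frac DB},\qquad\omega:=C_0\Big(\kappa\eta+\kappa\sqrt\tau+\sqrt{\frac{qR}{n_0}}\Big)\le\frac c2.$$
*Then, with probability at least $1/2$, the output of Algorithm 1 has excess risk at most $3\omega$.*

We use the following facts throughout.

- $\Delta_t$ is an orthogonal projection in $L^2(\mu_t)$, and $\|P_tf\|_\infty\le\|f\|_\infty$.
- $\mu_t$ is independent of parts 1–6 of the pieces in block $t$.
- The operators $P_t$ and the measures $\mu_t$ are independent of the reference data.
- The assumptions imply $b^{-2}\le\tau$ and $c\sqrt{D/B}\le\sqrt\tau$.

The proof needs three lemmas. The first is a form of the pinning lemma.

**Lemma 1.** *For $i\in I_t$ let $\chi_i^2=\mathbb E_{z,z'}\langle\Delta_t\ell_z,\Delta_t\ell_{z'}\rangle^2$, where $z,z'$ are fresh independent examples from the distribution of piece $i$. Given $\mu_t$ and the blocks, $\mathbb E\chi_i^2\le1/R$.*

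*Proof.* Fix $z'$ and the part-1 examples $z_{j,a}$, $j\in I_t$, $a\le R$. Draw $h\sim\mu_t$ and put $W_a=(\ell_{z_{j,a}}(h))_{j\in I_t}$. By the chain rule for mutual information,
$$\sum_{r=0}^{R-1}I\big(W_{r+1};\ell_{z'}(h)\mid W_1,\dots,W_r\big)\le\log2.$$
For a given $r$ and $z=z_{i,r+1}$,
$$\langle\Delta_t\ell_z,\Delta_t\ell_{z'}\rangle=\mathbb E\,\mathrm{Cov}\big(\ell_z(h),\ell_{z'}(h)\mid W_1,\dots,W_r\big).$$
By Pinsker's inequality, the squared covariance of two bits is at most half of their mutual information. Since $\ell_z(h)$ is a coordinate of $W_{r+1}$, Jensen's inequality bounds the squared inner product by half of the $r$-th summand. The example $z_{i,r+1}$ is independent of those defining the cells. Averaging over $r$ and the examples proves the claim. ∎

For $i,j\in I_t$ define
$$u_{ij}=\Delta_t(\epsilon_i-\epsilon_j),\qquad V_{ij}=\|u_{ij}\|^2,\qquad U_j=\|\Delta_t(\epsilon_j-\hat\epsilon_T)\|^2.$$

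**Lemma 2.** *There are nonnegative random variables $Z_{ij},Z_j$, each with mean at most $6/(b\sqrt R)$ given $\mu_t$ and the blocks, such that*
$$|\hat V_{ij}-V_{ij}|\le\tfrac12V_{ij}+Z_{ij},\qquad|\hat U_j-U_j|\le\tfrac12U_j+Z_j.$$

*Proof.* Condition also on the cells and the reference data. Each statistic has the form $\langle u+\xi,u+\xi'\rangle$, with $u$ fixed and $\xi,\xi'$ independent and centered, with a common covariance operator $\Sigma$. Write $u=\|u\|e$ with $\|e\|=1$. Since $|\langle u,\xi\rangle|\le\|u\|^2/4+\langle e,\xi\rangle^2$, the inequalities hold with
$$Z=\langle e,\xi\rangle^2+\langle e,\xi'\rangle^2+|\langle\xi,\xi'\rangle|.$$
We have $\mathbb E\langle e,\xi\rangle^2\le\|\Sigma\|_{\rm HS}$ and $\mathbb E\langle\xi,\xi'\rangle^2=\|\Sigma\|_{\rm HS}^2$, so $\mathbb EZ\le3\|\Sigma\|_{\rm HS}$.

The covariance of $\Delta_t\hat\epsilon_i^{(a)}$ is at most $b^{-1}\mathbb E_z[\Delta_t\ell_z\otimes\Delta_t\ell_z]$ in the semidefinite order. The latter operator has Hilbert–Schmidt norm $\chi_i/b$. Thus $\|\Sigma\|_{\rm HS}$ is at most $(\chi_i+\chi_j)/b$ for $\hat V_{ij}$, and at most $\chi_j/b$ for $\hat U_j$. Now apply Lemma 1. ∎

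**Lemma 3.** *Let $\xi$ be the centered average of $b$ independent variables with values in $[-2,2]$, and let $\bar\phi(u)=\mathbb E\phi(u+\xi)$. Then $|\bar\phi(u)-u|\le1/b$ for $|u|\le c/2$. For all real $u$,*
$$\min\{|u|,c/2\}-1/b\le|\bar\phi(u)|\le|u|+1/b.$$

*Proof.* For $|u|\le c/2$, Hoeffding's inequality gives
$$|\bar\phi(u)-u|\le4\,\mathbb P(|\xi|>c/2)\le8e^{-bc^2/32}\le1/b.$$
The rest follows because $\bar\phi$ is nondecreasing and 1-Lipschitz. ∎

*Proof of Proposition 2.*

**Step 1: the cover and the blocks.** Sauer's lemma gives $\log|F|\le D$. The parts 0 of the good pieces contain at least $bB$ independent examples. Apply symmetrization, Massart's lemma and Markov's inequality to them. With probability $0.99$, their empirical risk is within $C\sqrt{D/(bB)}\le C\sqrt\tau$ of its mean, uniformly over $\mathcal H$. That mean is within $\eta$ of $\epsilon_T$. Some member of $F$ has the same losses as $h_T^*$ on these examples, so
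$$\min_{h\in F}\mathcal E(h)\le2\eta+C\sqrt\tau.\tag{3}$$

The number of good pieces in a block is hypergeometric with mean at least $2s$. By the Chernoff bound, which also holds without replacement (Hoeffding, 1963), it is below $s$ with probability at most $e^{-s/4}$. So with probability $0.99$ every block $I_t$ contains a set $G_t$ of $s$ good pieces. Condition on parts 0 and on such blocks, and fix the sets $G_t$.

**Step 2: pairs with large weight agree on every hypothesis.** For gains in an interval of length $2c^2$, exponential weights with rate $\lambda$ has regret at most $\log|F|/\lambda+\lambda Bc^4/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hence
$$\max_{h\in F}\sum_tg_t(h)\le\sum_t\langle g_t,1\rangle+\tfrac32c^2\sqrt{DB}.$$
Let $\bar g_t$ be the conditional mean of $g_t$, given the earlier rounds, the value of $r$ and parts 1–3 of block $t$. Parts 4 and 5 are independent and identically distributed, so
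$$\bar g_t(h)=\frac1{q^2}\sum_{i,j\in I_t}w_{ij}\Big(\mathbb E\,\phi\big(Y_{ij}^{(4)}(h)\big)\Big)^2,$$
where the inner expectation is over part 4. Lemma 3 applies to it with $u=u_{ij}(h)$.

By Lemma 2, $w_{ij}V_{ij}\le w_{ij}(2\hat V_{ij}+2Z_{ij})\le2\tau+2Z_{ij}$. The upper bound of Lemma 3 therefore gives
$$\mathbb E\langle g_t,1\rangle=\mathbb E\langle\bar g_t,1\rangle\le\frac1{q^2}\sum_{i,j\in I_t}\mathbb E\big[2w_{ij}V_{ij}+2b^{-2}\big]\le C\tau.$$
The variables $\bar g_t(h)-g_t(h)$ are martingale differences bounded by $2c^2$. By the Azuma–Hoeffding bound, $\mathbb E\max_h\sum_t(\bar g_t-g_t)(h)\le Cc^2\sqrt{DB}$. Together these estimates give $\mathbb E\max_hB^{-1}\sum_t\bar g_t(h)\le C\tau$. The lower bound of Lemma 3 now yields
$$\mathbb E\max_{h\in F}\frac1{Bq^2}\sum_t\sum_{i,j\in I_t}w_{ij}\min\{|u_{ij}(h)|,c/2\}^2\le C\tau.\tag{4}$$

**Step 3: selected pieces have large weight with good pieces.** The measure $\mu_t$ is independent of the reference data. For $i\in G_t$ this gives
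$$\mathbb EU_i\le2\eta^2+2\,\mathbb E\|\epsilon_T-\hat\epsilon_T\|^2\le2\eta^2+\frac1{2n_0}.$$
By Lemma 2 and the choice of $A_t$,
$$\sum_{j\in A_t}U_j\le2\sum_{i\in G_t}\hat U_i+2\sum_{j\in I_t}Z_j\le3\sum_{i\in G_t}U_i+4\sum_{j\in I_t}Z_j.$$
Also $V_{ij}\le2U_i+2U_j$, so $1/w_{ij}\le1+(3U_i+3U_j+Z_{ij})/\tau$. Bound the sum of $Z_{ij}$ over $G_t\times A_t$ by its sum over $G_t\times I_t$, and recall that $q/s=2\kappa$. This gives
$$\mathbb E\frac1{Bs^2}\sum_t\sum_{i\in G_t,\,j\in A_t}\frac1{w_{ij}}\le1+\frac C\tau\Big(\eta^2+\frac1{n_0}+\frac\kappa{b\sqrt R}\Big)\le C\Big(1+\frac{\eta^2}\tau\Big).\tag{5}$$

By Markov's inequality, with probability $0.98$ both (4) and (5) hold without the expectations, for a larger $C$. Cauchy–Schwarz then gives, for every $h\in F$,
$$\frac1{Bs^2}\sum_t\sum_{i\in G_t,\,j\in A_t}\min\{|u_{ij}(h)|,c/2\}\le\sqrt{C\kappa^2\tau\Big(1+\frac{\eta^2}\tau\Big)}\le C\kappa(\sqrt\tau+\eta).$$
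For $i\in G_t$ we have $\|\Delta_t(\epsilon_i-\epsilon_T)\|_\infty\le2\eta$. Hence, for every $h\in F$,
$$\frac1{Bs}\sum_t\sum_{j\in A_t}\min\{|\Delta_t(\epsilon_j-\epsilon_T)(h)|,c/2\}\le C\kappa(\sqrt\tau+\eta).\tag{6}$$

**Step 4: the cell averages.** There are at most $B2^{qR}$ cells in total, and they are independent of the reference data. On each cell, $P_t\hat\epsilon_T$ is an average of $n_0$ i.i.d. variables in $[0,1]$ with mean $P_t\epsilon_T$. By Hoeffding's inequality,
$$\max_t\|P_t(\hat\epsilon_T-\epsilon_T)\|_\infty\le\sqrt{qR/n_0},\tag{7}$$
except with probability $2B2^{qR}e^{-2qR}\le0.01$.

**Step 5: the final estimate.** For $j\in A_t$ write $X_j=\epsilon_T+\beta_j+\xi_j$, where
$$\beta_j=\Delta_t(\epsilon_j-\epsilon_T)+P_t(\hat\epsilon_T-\epsilon_T),\qquad\xi_j=\Delta_t(\hat\epsilon_j^{(6)}-\epsilon_j).$$
Condition on everything except parts 6, and assume (6) and (7). The $\xi_j$ are then independent and centered. We have $|\phi(x+\beta)-\phi(x)|\le\min\{|\beta|,2c\}$ for all $x,\beta$. Applying Lemma 3 at $u=-\omega$ gives
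$$\mathbb E\Psi_h(\epsilon_T(h)+\omega)\le-\omega+\frac1b+C\kappa(\sqrt\tau+\eta)+\sqrt{qR/n_0}.$$
The symmetric lower bound holds at $\epsilon_T(h)-\omega$. By Hoeffding's inequality, with probability $0.99$ all these $2|F|$ values of $\Psi_h$ are within $Cc\sqrt{D/B}\le C\sqrt\tau$ of their means.

None of the constants so far depends on $C_0$. For $C_0$ large enough we therefore have
$$\Psi_h(\epsilon_T(h)+\omega)<0<\Psi_h(\epsilon_T(h)-\omega)\qquad\text{for all }h\in F.$$
Since $\Psi_h$ is nonincreasing, $|\tilde\epsilon-\epsilon_T|\le\omega$ on $F$. With (3), the output has excess risk at most $3\omega$. The failure probabilities add up to less than $1/2$. ∎

*Proof of Theorem 1.* There are at most $JNn+N+1$ candidates, all independent of the held-out data. With probability $1-\delta/4$, the returned one is within $C\sqrt{\Lambda/n}$ of the best. It remains to exhibit good candidates.

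(a) By the standard pseudo-dimension bound, the minimizer on the reference data has excess risk at most $C\sqrt{d\Lambda/n}$ with probability $1-\delta/4$.

Let $k$ attain the inner minimum, which is not random. Put $\kappa=\lceil N/k\rceil$, $\eta=\eta_{(k)}$ and $\varepsilon_*=\kappa\eta+C_1\kappa^4\Lambda^3\rho$, with $C_1$ a large constant. If $\varepsilon_*>1$ there is nothing more to prove. Otherwise the grid contains some $\varepsilon\in[\varepsilon_*,2\varepsilon_*]$. Moreover, $\varepsilon_*\le1$ forces $m\ge7J$ and $n\ge2J$, so $m_0\ge m/(C\Lambda)$ and $n_0\ge n/(C\Lambda)$.

We check Proposition 2 for the parameters (2), using $q\le C\kappa\Lambda$ and $D\le d\Lambda$.

- If $b<m_0$, then $R=1$. If $b=m_0$, then $R\le b$ follows from $\varepsilon^4\ge\kappa^6/m_0^3$. The first term of $\rho$ ensures this.
- In both cases $R\le1+\kappa^6/(m_0^2\varepsilon^4)$. The last two terms of $\rho$ give $qR/n_0\le\varepsilon^2$ and $1/n_0\le\varepsilon^2/\kappa^2$.
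- The choice of $R$ gives $\kappa/(b\sqrt R)\le\varepsilon^2/\kappa^2$.
- Both $D\le B$ and $c^2\sqrt{D/B}\le\varepsilon^2/\kappa^2$ follow from $B\ge B_*:=\kappa^4Dc^4/\varepsilon^4$. Since $K\ge Nm_0/(2b)$, it suffices that $Nm_0\ge4bqB_*$. Using $c^4\le C(\varepsilon^4+\Lambda^2/b^2)$, $b\le2\kappa^3/\varepsilon^2$ and $1/b\le1/m_0+\varepsilon^2$, we get
  $$4bqB_*\le C\kappa^8\Lambda^4d\Big(\frac1{\varepsilon^2}+\frac1{m_0\varepsilon^4}\Big).$$
  The second and third terms of $\rho$ make this at most $Nm_0$.

So the condition on $\tau$ holds, and $\omega\le C_0(2+\sqrt3)\varepsilon\le c/2$. Each of the $J$ independent portions yields excess risk at most $12C_0\varepsilon$ with probability at least $1/2$. At least one of them does so with probability $1-\delta/2$. The validation error is absorbed by both bounds in (a).

(b) Let $\hat h_i$ be the minimizer on source $i$, and let $\Phi_\pm=\sum_i\alpha_i\sup_h\pm(\epsilon_i-\hat\epsilon_i)(h)$. Then
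$$\min_i\mathcal E(\hat h_i)\le\sum_i\alpha_i\mathcal E(\hat h_i)\le2\sum_i\alpha_i\eta_i+\Phi_++\Phi_-.$$
We bound $\Phi_\pm$ by the argument of Konstantinov & Lampert (2019). Symmetrization gives $\mathbb E\Phi_\pm\le2\,\mathbb E\sum_i\alpha_i\mathcal R_i$. One example of source $i$ changes each of $\Phi_+$, $\Phi_-$ and $\sum_i\alpha_i\mathcal R_i$ by at most $\alpha_i/m$. Three applications of McDiarmid's inequality, each at level $\delta/4$, bound the right-hand side by $\mathcal B(\alpha)$. ∎

## B. Proofs of the lower bounds

### B.1. Reduction to testing and the first four terms

It suffices to prove Theorem 2 with $\eta+\rho$ replaced by the largest of its six terms. We draw the source distributions at random, and call the outcome *admissible* if $\eta_{(k)}\le\eta$. If each source has discrepancy zero with probability at least $19/20$, then by Markov's inequality the outcome is admissible with probability at least $0.9$. For all targets below, $\mathcal H_d$ contains a Bayes classifier, so $\mathcal E\ge0$.

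Except in Section B.3, examples have the form $(x,y)=(yv,y)$, where $y$ is a uniform sign independent of $v\in\{\pm1\}^{2^d}$. The $j$-th hypothesis then has risk $(1-\mathbb Ev_j)/2$. Under $T_0$, the vector $v$ is uniform. Under $T_j$, its coordinates are independent, $\mathbb Ev_j=\varepsilon$, and the other means are zero. Note that $\mathrm{KL}(T_j\|T_0)\le\varepsilon^2$.

Under $T_j$, the input $x$ is uniform and any classifier $g$ has excess risk $\varepsilon(1-\mathbb E[g(x)x_j])/2$. By Bessel's inequality, this is below $\varepsilon/8$ for at most one $j$. This gives the following reduction.

> **(R)** Let the target be $T_j$ for a random $j$. If the sources are admissible with probability at least $0.9$, and every test for $j$ errs with probability at least $1/5$, then $\mathfrak M\ge\varepsilon/80$.

We use Fano's inequality in this form: if $2^a$ laws, $a\ge1$ an integer, all have KL divergence at most $a/10$ from a common law, then every test has average error at least $1/4$. It follows from data processing, since the binary divergence satisfies $\mathrm{kl}(3/4\,\|\,2^{-a})>a/10$.

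Put $\varepsilon_0=\min\{1,\sqrt{d/n}\}/40$. For $\varepsilon\le\varepsilon_0$, the reference data contributes at most $d/20$ to the divergence. Unless stated otherwise, $j$ is uniform on all $2^d$ coordinates.

*The term $\eta$.* Let all sources be $T_0$, and take $\varepsilon=\min\{\varepsilon_0,\eta\}$.

*The term $\sqrt{d/(Nm)}$.* Let all sources be $T_j$, and take $\varepsilon=\min\{\varepsilon_0,\sqrt{d/(20Nm)}\}$.

*The term $n^{-1/2}$.* Let $\lfloor N/2\rfloor$ sources be $T_1$ and the others $T_2$. Take $j$ uniform on $\{1,2\}$ and $\varepsilon=1/(4\sqrt n)$.

*The term $(d/(Nm^2))^{1/4}$.* If this term is the largest, then $d\le N$. Take $\varepsilon=\min\{\varepsilon_0,(d/(Nm^2))^{1/4}/A\}$ for a large constant $A$, so that $m\varepsilon^2\le A^{-2}$. Each source is like $T_j$, but with an independently drawn mean $u=\mathbb Ev_j$. It equals $\varepsilon$ with probability $19/20$ and $-19\varepsilon$ otherwise, so $\mathbb Eu=0$. The sample of one source has $\chi^2$-divergence
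$$\sum_{s\ge2}\binom ms(\mathbb Eu^s)^2\le Cm^2\varepsilon^4\le\frac d{20N}$$
from $T_0^{\otimes m}$.

In all four cases, Fano's inequality and (R) give the claim.

### B.2. Hiding the reliable sources

For the last two terms, the unreliable sources must cancel almost all the information in the reliable ones. A *prior* $\pi$ is a distribution on a finite set of parameters, each of which specifies a source distribution. Let $Q(\pi)$ be the law of $m$ examples from a source drawn from $\pi$. The map $Q$ is linear and contracts the $\ell_1$ norm.

Let $p=\lceil C_2\log(eN)\rceil$ for a large constant $C_2$. Say that $\pi'$ is *close* to $\pi$ if $|d\pi'/d\pi-1|\le1/(40p)$ outside a set of mass at most $2e^{-p}$ under each of them.

**Lemma 4.** *Let $t_1>0$ and $\varrho=2p^2t_1$. For each index $\sigma$, let $\pi_0^\sigma,\dots,\pi_p^\sigma$ be priors. Assume that:*

1. *There are complex measures $Q_t^\sigma$, analytic in $t$ on a neighborhood of the disc $|t|\le\varrho$, with $\|Q_t^\sigma\|_1\le10$ on the disc and $Q^\sigma_{l^2t_1}=Q(\pi_l^\sigma)$ for $l=0,\dots,p$.*
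2. *For $l\ge1$, $\pi_l^\sigma$ is close to a prior $\pi_l$ that does not depend on $\sigma$.*

*Then there are priors $\nu^\sigma\ge\frac{19}{20}\pi_0^\sigma$ with $\|Q(\nu^\sigma)-Q(\nu^{\sigma'})\|_1\le1/(20N)$ for all $\sigma,\sigma'$.*

*Proof.* Every polynomial $f$ of degree less than $p$ satisfies $f(0)=\sum_{l=1}^pc_lf(l^2t_1)$, where
$$c_l=\prod_{i\ne l}\frac{i^2}{i^2-l^2},\qquad|c_l|=\frac{2(p!)^2}{(p-l)!\,(p+l)!}\le2.$$
By Cauchy's estimate, the $s$-th Taylor coefficient of $Q_t^\sigma$ has norm at most $10\varrho^{-s}$. All nodes are at most $\varrho/2$. Therefore
$$\Big\|Q_0^\sigma-\sum_{l=1}^pc_lQ_{l^2t_1}^\sigma\Big\|_1\le40p\,2^{-p}.\tag{8}$$

Consider the signed measure of total mass one
$$\zeta^\sigma=\sum_{l=1}^p\Big[\frac{\pi_l}p-19c_l(\pi_l^\sigma-\pi_l)\Big].$$
By closeness, each summand is nonnegative outside its exceptional set. So the negative part of $\zeta^\sigma$ has mass at most $Cpe^{-p}$. Its normalized positive part $\tilde\zeta^\sigma$ is thus within $Cpe^{-p}$ of it in $\ell_1$.

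Put $\nu^\sigma=\frac{19}{20}\pi_0^\sigma+\frac1{20}\tilde\zeta^\sigma$. By (8), $Q(\nu^\sigma)$ is within $Cp2^{-p}$ of
$$\frac1{20}\sum_{l=1}^p\Big(\frac1p+19c_l\Big)Q(\pi_l),$$
which does not depend on $\sigma$. Choose $C_2$ large enough. ∎

If the $N$ sources are drawn independently from $\nu^\sigma$, their joint data is within total variation $1/20$ of a law that does not depend on $\sigma$.

### B.3. The term $(nm^2)^{-1/6}$

If this term is the largest, then $m\le n\le m^{5/2}$. For a large constant $A$, put
$$r=\min\{d,\lfloor(n/m)^{2/3}\rfloor\},\quad\theta=\frac{\sqrt r}m,\quad\varepsilon=\frac{\sqrt{r/n}}{Ap^3},\quad t_1=\frac\theta{4p^2}.$$
Then $\theta\le1$, $\varrho=\theta/2$ and $r\varepsilon^2\le\theta/(A^2p^6)$.

All distributions are uniform on $r$ points shattered by $\mathcal H_d$, and are specified by $u(x)=\mathbb E[y\mid x]$. The target has $u=\varepsilon\sigma$, with $\sigma$ uniform on $\{\pm1\}^r$. For real $t\ge0$ with $\varepsilon^2+t\le1$, draw the values $u(x)\in\{\pm\sqrt{\varepsilon^2+t}\}$ independently, with means $\varepsilon\sigma_x$. Let $\pi_l^\sigma$ be this prior at $t=l^2t_1$. The prior $\pi_0^\sigma$ is concentrated on the target.

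*Condition 1.* Relative to the uniform law, the sample $(x_a,y_a)_{a\le m}$ has density
$$\sum_{S\subset[m]}\Big(\prod_{a\in S}y_a\Big)\,\mathbb E\prod_{a\in S}u(x_a).$$
We have $\mathbb Eu(x)^{2i}=(\varepsilon^2+t)^i$ and $\mathbb Eu(x)^{2i+1}=\varepsilon\sigma_x(\varepsilon^2+t)^i$. So each coefficient is a monomial in $\varepsilon^2+t$, and the formula defines $Q_t^\sigma$ for complex $t$.

On the disc, $|\varepsilon^2+t|\le\theta$. By Parseval's identity in $y$, the squared $L^2$ norm of the density is at most its value at $\varepsilon^2+t=\theta$. With $u,u'$ independent draws from that prior, this value is
$$\mathbb E\Big(1+\frac1r\sum_xu(x)u'(x)\Big)^m\le\mathbb E\exp\Big(\frac mr\sum_xu(x)u'(x)\Big)\le\exp\Big(m\varepsilon^2+\frac{m^2\theta^2}{2r}\Big)\le e^2.$$
The second inequality is Hoeffding's lemma. Hence $\|Q_t^\sigma\|_1\le e$.

*Condition 2.* Let $\pi_l$ have the same support as $\pi^\sigma_l$, but uniform signs $\xi_x$. The log-likelihood ratio is $\sum_x\log(1+a\sigma_x\xi_x)$, where $a=\varepsilon/\sqrt{\varepsilon^2+l^2t_1}$ and $ra^2\le4/(A^2p^4)$. Under both priors, the summands are independent, lie in $[-2a,a]$ and have means in $[-a^2,a^2]$. By Hoeffding's inequality, with probability at least $1-2e^{-2p}$ the sum has absolute value at most
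$$ra^2+3a\sqrt{rp}\le\frac{10}{Ap}.$$
This gives closeness for large $A$.

Draw the sources from $\nu^\sigma$. Flipping one sign of $\sigma$ changes the law of the reference sample by at most $3n\varepsilon^2/r\le3/A^2$ in KL divergence. If the source data did not depend on $\sigma$, Pinsker's inequality would force every learner to get each sign wrong with probability at least $0.4$.

The excess risk is $\varepsilon$ times the fraction of wrong signs. Subtract $0.05$ for the total variation and $0.1$ for inadmissible outcomes. This leaves
$$\mathfrak M\ge\frac\varepsilon4\ge\frac{\min\{\sqrt{d/n},\,(nm^2)^{-1/6}\}}{Cp^3}.$$

### B.4. The term $m^{-3/4}$

For a large integer constant $A$, put
$$a=\lceil m^{1/4}\rceil,\quad t_1=Aa^2p^3,\quad\varrho=2p^2t_1,\quad W=4a^2\varrho.$$
Draw a $W\times2^d$ sign matrix with independent columns. Column $j$ is uniform among columns with $W/2+a$ entries $+1$. Every other column is uniform among those with $W/2$ entries $+1$.

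For an integer $0\le t\le\varrho$, delete the last $t$ rows and let $v$ be a uniformly chosen remaining row. At $t=l^2t_1$, the law of the truncated matrix is a prior $\pi_l^j$. Every source drawn from $\pi_0^j$ has
$$\mathbb Ev_j=\varepsilon_1:=\frac{2a}W\ge\frac{m^{-3/4}}{Cp^5},$$
and all its other coordinate means are zero.

*Condition 1.* Coincidences among the $m$ sampled row indices define a partition $\mathcal P$ of $[m]$. A given partition with $s$ classes has probability
$$f_s(t)=(W-t)^{-m}\prod_{i=0}^{s-1}(W-t-i).$$
The rows are exchangeable, so the law $Q^j_{\mathcal P}$ of the sample given $\mathcal P$ does not depend on $t$. Define $Q_t^j=\sum_{\mathcal P}f_{|\mathcal P|}(t)\,Q^j_{\mathcal P}$, which is analytic for $|t|<W$.

For $|t|\le\varrho$ and $0\le i<m$, we have $|t|/(W-i)\le1/(2\sqrt m)$. Since $|\log(1-x)+x|\le|x|^2$ for complex $|x|\le1/2$,
$$f_s(t)=f_s(0)\exp\big(\gamma_st+e_s(t)\big),\qquad\gamma_s\in\mathbb R,\quad|e_s(t)|\le\tfrac12.$$
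Therefore $|f_s(t)|\le e\,(f_s(\varrho)+f_s(-\varrho))$. At $t=\pm\varrho$, the numbers $f_{|\mathcal P|}(t)$ are the partition probabilities for $W\mp\varrho$ rows, so they sum to one. Hence $\|Q_t^j\|_1\le2e$.

*Condition 2.* Let $t=l^2t_1$ with $l\ge1$, and let $\pi_l$ be the corresponding prior with all columns balanced. Let $W/2-u$ be the number of entries $+1$ that remain in column $j$. The likelihood ratio is
$$\frac{\binom t{u+a}\big/\binom W{W/2+a}}{\binom tu\big/\binom W{W/2}}=\prod_{i=1}^a\frac{t-u-i+1}{u+i}\cdot\frac{W/2+i}{W/2-i+1}.$$
The number of deleted entries $+1$ in column $j$ is hypergeometric. It equals $u$ under $\pi_l$ and $u+a$ under $\pi_l^j$. By Hoeffding's inequality, under both priors $|u-t/2|\le\sqrt{tp}+a$, except with probability $2e^{-2p}$.

On this event each factor is $1+O(\sqrt{p/t})$, because $a\le\sqrt t$. The product is then $1+O(a\sqrt{p/t})=1+O(1/(p\sqrt A))$. This gives closeness for large $A$.

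Let $\varepsilon=\min\{\varepsilon_0,\varepsilon_1\}$, take the target $T_j$, and draw the sources from $\nu^j$. Modify every source by flipping each coordinate of $v$ independently with probability $(1-\varepsilon/\varepsilon_1)/2$. This multiplies all means by $\varepsilon/\varepsilon_1$ and does not increase distances between sample laws.

The sources that came from $\pi_0^j$ now have discrepancy zero from $T_j$. By Fano's inequality and Lemma 4, every test for $j$ errs with probability at least $1/4-1/20=1/5$. So (R) gives $\mathfrak M\ge\varepsilon/80$, which completes the proof of Theorem 2. ∎

### B.5. Proof of Proposition 1

Take $d=m$, $n=m^2$, $k=\lceil m^{3/2}\rceil$ and $N=\kappa k$, so that $\rho=O(m^{-5/8})$. Put $\varepsilon=m^{-3/5}$, $\gamma=2/\kappa$ and $\eta=\varepsilon\sqrt{\gamma/(1-\gamma)}\le2\varepsilon/\sqrt\kappa$.

The target is $T_j$. In each source, the coordinates of $v$ are independent and their means are drawn independently. Coordinate $j$ has mean $\varepsilon$ with probability $\gamma$, and mean $-\gamma\varepsilon/(1-\gamma)$ otherwise. Every other coordinate has mean $\pm\eta$ with equal probabilities. A source with $\mathbb Ev_j=\varepsilon$ has discrepancy $\eta/2$. The number of such sources is binomial with mean $2k$, so the outcome is admissible with probability tending to one.

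Compare this with the law in which coordinate $j$ is treated like the others. The two priors on its mean have the same first two moments. Under the comparison law, the $m$ observed values of $v_j$ have density at least $(1-\eta^2)^{m/2}$ relative to the uniform law, by the AM–GM inequality. So one source contributes KL divergence at most
$$(1-\eta^2)^{-m/2}\sum_{s\ge3}\binom ms(2\varepsilon^s)^2=O(m^{-3/5}).$$
The total divergence, including the reference data, is $O(\kappa m^{9/10})$. This is at most $d/10$ for large $m$. Fano's inequality and (R) give $\mathfrak M\ge\varepsilon/80\ge\sqrt\kappa\,\eta/160$. ∎
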